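# A SHORT PROOF OF THE (2 − 2/n)ρ APPROXIMATION BOUND FOR THE METRIC GENERALIZED MINIMUM SPANNING TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized minimum spanning tree problem on $n$ nodes, with metric costs and clusters of size at most $\rho$. Pop stated the performance ratio $(2-2/n)\rho$ for an algorithm that rounds a linear program. We obtain this ratio, under the same assumptions, for a different polynomial algorithm, which only computes minimum spanning trees. The proof consists of one exchange argument and one count, and it also covers nonnegative node costs. Some change of algorithm is unavoidable: we show that the rounding algorithm, as printed, has unbounded ratio for $\rho=20$. Its stated ratio becomes valid if one first guesses a root.

**MSC:** 90C27, 68W25, 05C05.

**Keywords:** generalized minimum spanning trees, approximation algorithms, cost sharing, load balancing.

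## 1. Introduction

Let $G=(V,E)$ be a complete graph with $n$ nodes and edge costs $c_e$, and let $V_1,\dots,V_m$ be a partition of $V$ into nonempty *clusters*. A *generalized spanning tree* is a tree with exactly one node in each cluster. The *generalized minimum spanning tree* (GMST) problem asks for a cheapest such tree. We write $OPT$ for its cost and $APP$ for the cost of the tree returned by an algorithm. The case $m=1$ is trivial, so we take $m\ge2$.

The problem is due to Myung, Lee and Tcha [10], who showed that for general costs no constant ratio is attainable in polynomial time unless $\mathcal P=\mathcal{NP}$. We work throughout under the assumptions of Pop [11]:

**A1:** every cluster has at most $\rho$ nodes;

**A2:** the edge costs are positive and obey the triangle inequality.

The main theorem of [11], its Theorem 3, states that a certain polynomial algorithm satisfies

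$$APP\le\Big(2-\frac2n\Big)\rho\,OPT. \tag{1}$$

Pop credits the method to Slavík [14]; see also [13], and [12] for a variant of the problem. One solves a linear relaxation with exponentially many cut constraints and rounds it at the threshold $1/\rho$. The analysis then invokes the parsimonious property of Goemans and Bertsimas [5] and an integrality gap bound for spanning trees. The shortest version of this route known to us replaces these two results by the moat argument of [1, 6]. It still needs the relaxation, a polynomial method for solving it, and a comparison of trees with fractional solutions.

Our proof of (1) needs none of these. We repeatedly connect the least loaded nodes of the clusters, and add to the load of each chosen node the cost of its parent edge. The nodes of an optimal tree receive little load in each round, and the choice rule keeps the other nodes from receiving much more. Sections 3 and 4.1 contain the entire proof, and they do not depend on the rest of the paper.

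The ingredients have well-known sources. Charging a node for its parent edge is Bird's cost allocation, and the exchange in Lemma 1 is the proof that this allocation lies in the core [2, 8]. Doubling and shortcutting a tree is the classical argument for Steiner trees [9]. The least-load rule is in the spirit of fictitious play [3] and list scheduling [7]. Trying every node of one cluster as a root is standard for group Steiner trees; see, for example, [4]. Our contribution is the combination of these ideas and the count in Section 4.1, which we have not found in earlier work.

We stress that we prove (1) for an algorithm different from that of [11]. For the algorithm printed there, (1) is false, as Section 2 shows. For completeness, Section 4.3 repairs that algorithm by known methods.

## 2. A negative result for the rounding algorithm

Let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $x(F)$, $c(F)$ and $z(S)$ denote sums over the indicated sets. The relaxation used in [11] is the following.

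**Problem LP:**

$$\begin{array}{lll}
\min & \sum_{e\in E}c_ex_e & \\
\text{s.t.} & z(V_k)=1, & k=1,\dots,m,\\
& x(\delta(S))\ge z_i, & i\in S\subset V,\ S\text{ disjoint from some cluster},\\
& x(E)=m-1, & \\
& 0\le x_e\le 1,\ \ 0\le z_i\le1, & e\in E,\ i\in V.
\end{array}$$

The *rounding algorithm* takes an optimal solution $(x^*,z^*)$ and selects from every cluster one node $i$ with $z_i^*\ge1/\rho$. It returns a minimum spanning tree on the set $W'$ of selected nodes.

The analysis in [11] applies the cut constraint to every set $S$ that separates $W'$. Such a set may meet all the clusters, and then no constraint is imposed on it. No rule for breaking ties closes this gap.

**Theorem 1.** *For every $M>0$ there is an instance satisfying A1 and A2, with $\rho=20$, on which $OPT<21$ and the rounding algorithm gives $APP\ge M$. This holds for every optimal solution of LP and every permitted choice of $W'$.*

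**Proof:** Take two stars, each with 20 edges of length 1, and join their centres by an edge of length $M$. Call the 42 vertices of this tree *sites*. For each star and each set of ten of its leaves, form a cluster with one node at each of these leaves and ten nodes at the centre of the other star. Thus $\rho=20$ and $m=2\binom{20}{10}$.

The cost of an edge is the distance between the sites of its ends, plus $\varepsilon=1/(10m)$. Then A2 holds. Every cluster has a node in the first star. Choose such nodes, connect those at the same site, and link each occupied leaf to the centre. This gives $OPT\le20+(m-1)\varepsilon<21$.

*The value of LP is below $1/2$.* Put $z_i=1/10$ at the centres and $z_i=0$ at the leaves. At each site run a cycle through all its nodes, with consecutive nodes in different clusters. Put $x_e=1/20$ on the two central cycles. Put $x_e=1/100$ on the leaf cycles and on one edge from each leaf to its centre, and $x_e=0$ elsewhere. So far $x(E)=0.6m+0.4<m-1$. Raise the values on the $20m$ cycle edges, keeping them at most 1, until $x(E)=m-1$. The cost is $0.4+(m-1)\varepsilon<1/2$.

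To check the cut constraints, let $S$ miss a cluster and contain a node at a centre. If $S$ splits the nodes of that centre, its cycle contributes at least $2/20$ to $x(\delta(S))$. Otherwise $S$ contains all of them, so the missed cluster has nodes at ten leaves of the same star. These nodes are joined to the centre by ten edge-disjoint paths on which $x_e\ge1/100$. In both cases $x(\delta(S))\ge1/10$, as required.

*The set $W'$ meets both stars.* Suppose that it lies in one star. It must occupy at least 11 leaves, since ten unoccupied leaves would define a cluster with no selected node. The set $S$ of nodes at an occupied leaf misses a cluster and meets $W'$, so $x^*(\delta(S))\ge1/20$. An edge lying in $j$ of these cuts costs at least $j$. Hence $\sum_e c_ex_e^*\ge11/20>1/2$, a contradiction.

Every tree on $W'$ therefore has an edge between the two stars, and this edge costs at least $M$. ■

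## 3. A Combinatorial Algorithm for Bounded Cluster Size

### 3.1 The algorithm

- **Algorithm "Least load"**

**Input:** An instance of the GMST problem satisfying A1 and A2.

**Output:** A generalized spanning tree.

For each $r\in V_1$, set the *load* of every node to 0 and perform $N=m(n-1)$ *rounds* of the following steps.

1. Let $W$ consist of $r$ and one node of least load from each of $V_2,\dots,V_m$. Ties are broken arbitrarily.

2. Compute a minimum spanning tree $T$ on $W$ and root it at $r$.

3. *Charge* each $v\in W\setminus\{r\}$ the cost of the edge to its parent in $T$, that is, add this cost to the load of $v$.

Return the cheapest of all the trees computed.

The algorithm computes at most $\rho m(n-1)$ minimum spanning trees on $m$ nodes, and it only adds and compares costs. It is thus strongly polynomial. Note that the charges of a round add up to the cost of its tree.

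### 3.2 An auxiliary result

**Lemma 1.** *Let $T^*$ be a generalized spanning tree containing $r$. Consider a round with root $r$, and let $U$ be the set of nodes of $T^*$ that lie in $W$. In this round the nodes of $T^*$ are charged a total of at most*

$$\Big(2-\frac2{|U|}\Big)c(T^*)\le\Big(2-\frac2m\Big)c(T^*).$$

**Proof:** If $U=\{r\}$, they are charged nothing. Otherwise walk around $T^*$, using each edge twice, and shortcut the walk to a closed tour of $U$. By A2 the tour costs at most $2c(T^*)$. Dropping the most expensive of its $|U|$ steps leaves a path $P$ with node set $U$ and $c(P)\le(2-2/|U|)c(T^*)$.

Delete from $T$ the parent edges of the nodes of $U\setminus\{r\}$, and add $P$. The resulting graph on $W$ is connected, because from any node we can follow parent edges until we first reach $U$. Since $T$ is a minimum spanning tree, the deleted edges cost at most $c(P)$. Their cost is exactly the charge to the nodes of $T^*$. ■

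## 4. Performance Analysis

### 4.1 The main bound

Let $T^*$ be an optimal tree, let $o_k$ be its node in $V_k$, and consider the $N$ rounds with root $r=o_1$. Write $L(v)$ for the final load of $v$. By Lemma 1,

$$\sum_{k=1}^mL(o_k)\le N\Big(2-\frac2m\Big)OPT=2(n-1)(m-1)\,OPT. \tag{2}$$

For each node outside $T^*$ that is ever chosen, *discard the last round in which it is chosen*. There are $n-m$ nodes outside $T^*$, so at least $N-(n-m)=n(m-1)$ rounds remain. Let $L'(v)$ be the total charge to $v$ in the remaining rounds. Then

$$L'(v)\le L(o_k)\qquad\text{for all }k\text{ and all }v\in V_k. \tag{3}$$

This is clear if $v=o_k$ or if $v$ is never chosen. Otherwise $L'(v)$ is at most the load of $v$ just before it was last chosen. By Step 1, that load was at most the load of $o_k$ at the same moment, and loads never decrease.

The charges of each remaining round add up to at least $APP$. Hence, by (3), A1 and (2),

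$$n(m-1)\,APP\le\sum_{v\in V}L'(v)\le\rho\sum_{k=1}^mL(o_k)\le2\rho(n-1)(m-1)\,OPT.$$

Division by $n(m-1)$ gives our main result.

**Theorem 2.** *Under A1 and A2, the algorithm "Least load" finds in strongly polynomial time a generalized spanning tree with*

$$\frac{APP}{OPT}\le\Big(2-\frac2n\Big)\rho.$$

■

### 4.2 Two extensions

*Node costs.* Suppose, as at the end of [11], that a tree also pays a cost $d_v\ge0$ for each of its nodes $v$. In Step 3, charge every $v\in W$, including $r$, the additional amount $d_v$, and return the tree of least total cost. The charges of a round again add up to the cost of its tree. By Lemma 1, the nodes of an optimal tree $T^*$ receive in one round at most

$$\Big(2-\frac2m\Big)c(T^*)+\sum_{k=1}^m d_{o_k}\le\Big(2-\frac2m\Big)OPT,$$

since $m\ge2$. So (2) holds and the rest of Section 4.1 is unchanged. Theorem 2 is therefore valid with nonnegative node costs.

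*Replacing $n$ by $m$.* Without node costs, taking $N=nm^2$ gives the ratio $(2-2/m)\rho$. Indeed, if some round chooses exactly the nodes of $T^*$, then $APP=OPT$. Otherwise Lemma 1 always applies with $|U|\le m-1$. At least $(1-1/m^2)N$ rounds remain after discarding, so the same count gives

$$\frac{APP}{OPT}\le\rho\,\frac{2-2/(m-1)}{1-1/m^2}=\rho\Big(2-\frac2m\Big)\frac{1-1/(m-1)^2}{1-1/m^2}\le\Big(2-\frac2m\Big)\rho.$$

### 4.3 The rounding algorithm with a root

This subsection is not needed for Theorem 2. It shows how the algorithm of [11] can be kept, with edge costs as in Section 2. The proof is the moat argument of [1, 6] written as an integral, and we claim no novelty for it.

**Proposition 1.** *Assume A1 and A2. For each $r\in V_1$, delete the nodes of $V_1\setminus\{r\}$ and apply the rounding algorithm. The cheapest resulting tree costs at most $(2-2/m)\rho\,OPT$, and so satisfies (1).*

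**Proof:** Take $r=o_1$. The tree $T^*$ gives a feasible solution of LP for the reduced instance, so $\sum_e c_ex_e^*\le OPT$. If $S$ separates $W'$, the side of the cut not containing $r$ misses the cluster $\{r\}$ and meets $W'$. Hence $x^*(\delta(S))\ge1/\rho$.

For a node $v$, let $\pi(v)$ be a nearest node of $W'$ and put $h(v)=c_{v\pi(v)}$, where $c_{vv}=0$. For $t\ge0$, join two nodes of $W'$ when their edge costs at most $2t$. Let $q(t)$ be the number of components of this graph, and let $\tau$ be the least $t$ with $q(t)=1$. Each component $C$ defines a set

$$S_C(t)=\{v: h(v)\le t,\ \pi(v)\in C\}.$$

These sets are disjoint, and for $t<\tau$ each of them separates $W'$.

Fix an edge $uv$ with $h(u)\le h(v)$, and put $b=(h(u)+c_{uv}+h(v))/2$. By A2, $b\ge h(v)$ and $c_{\pi(u)\pi(v)}\le2b$. The edge therefore lies in none of the cuts $\delta(S_C(t))$ if $t<h(u)$ or $t\ge b$. It lies in one of them if $h(u)\le t<h(v)$, and in at most two if $h(v)\le t<b$. The integral over $t$ of the number of cuts containing it is thus at most

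$$h(v)-h(u)+2(b-h(v))=c_{uv}.$$

Multiplying by $x^*_{uv}$ and summing over the edges, we get

$$\int_0^\tau q(t)\,dt\le\rho\int_0^\tau\sum_Cx^*\big(\delta(S_C(t))\big)\,dt\le\rho\sum_ec_ex_e^*\le\rho\,OPT.$$

By Kruskal's rule, a minimum spanning tree $T$ on $W'$ has exactly $q(t)-1$ edges of cost greater than $2t$. Since $q(t)\le m$,

$$c(T)=2\int_0^\tau(q(t)-1)\,dt\le\Big(2-\frac2m\Big)\int_0^\tau q(t)\,dt\le\Big(2-\frac2m\Big)\rho\,OPT.$$

■

## REFERENCES

[1] A. Agrawal, P. Klein and R. Ravi, When trees collide: an approximation algorithm for the generalized Steiner problem on networks, SIAM Journal on Computing, 24, 440-456, 1995.

[2] C.G. Bird, On cost allocation for a spanning tree: a game theoretic approach, Networks, 6, 335-350, 1976.

[3] G.W. Brown, Iterative solution of games by fictitious play, in Activity Analysis of Production and Allocation, Wiley, 374-376, 1951.

[4] Q. Chen and W. Zhu, Almost tight approximation algorithm for group Steiner tree, arXiv:2612.22755, 2026.

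[5] M.X. Goemans and D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Mathematical Programming, 60, 145-166, 1993.

[6] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, SIAM Journal on Computing, 24, 296-317, 1995.

[7] R.L. Graham, Bounds for certain multiprocessing anomalies, Bell System Technical Journal, 45, 1563-1581, 1966.

[8] D. Granot and G. Huberman, Minimum cost spanning tree games, Mathematical Programming, 21, 1-18, 1981.

[9] L. Kou, G. Markowsky and L. Berman, A fast algorithm for Steiner trees, Acta Informatica, 15, 141-145, 1981.

[10] Y.S. Myung, C.H. Lee and D.W. Tcha, On the generalized minimum spanning tree problem, Networks, 26, 231-241, 1995.

[11] P.C. Pop, Approximation results for the generalized minimum spanning tree problem, Bul. Ştiinţ. Univ. Baia Mare, Ser. B, Matematică-Informatică, XVIII(1), 95-104, 2002.

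[12] P.C. Pop, A. Horvat-Marc and C. Pop Sitar, An approximation algorithm for the at least version of the generalized minimum spanning tree problem, Rev. Anal. Numér. Théor. Approx., 35(1), 95-103, 2006.

[13] P.C. Pop, G. Still and W. Kern, Approximation theory in combinatorial optimization. Application to the generalized minimum spanning tree problem, Rev. Anal. Numér. Théor. Approx., 34(1), 93-102, 2005.

[14] P. Slavík, On the approximation of the generalized traveling salesman problem, manuscript, as cited in [11].
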